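# OPTIMAL OPERATION IS C²-GENERICALLY PERIODIC AND NONDEGENERATE FOR DISCRETE-TIME SYSTEMS WITH CONTROLLABLE LINEARIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-invariant nonlinear optimal control problems in discrete time are studied, in any dimension and without convexity. The data are assumed to be twice continuously differentiable, the stage cost to have compact level sets, and some periodic trajectory to exist. The linearized dynamics are assumed controllable along every feasible trajectory, with the active inequality constraints held fixed. It is proved that, for an open and dense set of stage costs in the $C^2$ topology, the least long-run average cost is attained by a unique periodic orbit, and the system is strictly dissipative with respect to this orbit. Linear independence, strict complementarity, and second-order sufficiency hold along the orbit, with constants independent of the horizon. For these costs, optimal trajectories of bounded excess cost have an exponential turnpike property. When the initial state is near the orbit and the terminal state is the corresponding point on it, a feasible sequential quadratic programming (SQP) iteration converges superlinearly to the global solution, at a horizon-independent rate.

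## 1. Introduction.

This paper concerns the optimal control problem

$$\min \sum_{t=0}^{N-1}\ell(x_t,u_t)\quad\text{subject to}\quad x_{t+1}=F(x_t,u_t),\ \ d(x_t,u_t)\le 0,\ \ t=0,\dots,N-1, \tag{1.1}$$

in which the end states $x_0$ and $x_N$ are prescribed. The functions $\ell$, $F$, and $d$ are twice continuously differentiable and do not depend on $t$.

Problems of this kind, solved repeatedly in model predictive control (MPC), motivated the feasibility-perturbed SQP algorithm (FP-SQP) of Wright and Tenny [19]; see also [17]. Its superlinear convergence is proved under the linear independence constraint qualification (LICQ), strict complementarity, and second-order sufficiency [19, Assumption 4]. For a single nonlinear program these hypotheses are mild, because they hold after almost every perturbation of the linear cost and the right-hand sides [16].

In control, more is wanted: the constants in these conditions should not deteriorate as $N$ grows. Such uniformity is a hypothesis in work on decay of sensitivity and on the regret of MPC [10, 14]. The theory of economic MPC rests on a related global hypothesis. It requires the best mode of operation to be a steady state or a periodic orbit, with respect to which the system is strictly dissipative [1, 6, 13, 21].

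The result of [16] supplies neither hypothesis, since its perturbation differs from stage to stage and it gives no uniformity in $N$. Both hypotheses can fail. Let $x$ be an angle modulo 1, let $F(x,u)=x+\kappa+u$ with $\kappa$ irrational, and let $\ell=u^2$. No periodic orbit attains the optimal average cost of zero, and the smallest eigenvalue of the reduced Hessian in (1.1) is of order $N^{-2}$.

We show that such failures are exceptional. Suppose that $\ell$ has compact level sets, that a periodic trajectory exists, and that (1.1) satisfies LICQ at all feasible points for one horizon. The last requirement is a controllability condition, which involves $F$ and $d$ but not $\ell$. Our main result, Theorem 3.6, states that both hypotheses then hold for $\ell+V$, for all $V$ in an open dense set in the $C^2$ norm. The perturbation $V(x,u)$ is the same at every stage. The controllability condition restricts the inequality constraints, and we show by example that it cannot simply be omitted.

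The difficult step is to make a periodic orbit exactly optimal. Suppose that the points of a periodic orbit are at least $\gamma$ apart. A perturbation with $C^2$ norm $\epsilon$ can charge about $\epsilon\gamma^2$ for leaving the orbit. But an orbit obtained by closing an optimal trajectory at its nearest return may lose $C\gamma^2$ per turn, where $C$ is not small.

We therefore perturb twice. The first perturbation penalizes the distance to a long orbit, of period $p$, without necessarily making that orbit optimal. It does force the new optimal trajectories to follow long stretches of the orbit, and they come exponentially close to it in the middle of each stretch. This produces another orbit, of period at most $3p$, whose loss is smaller than every power of $1/p$. From that orbit we obtain one whose loss is small relative to its squared separation, and a second perturbation makes it optimal.

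The closest earlier work is in Lagrangian dynamics. Mañé's conjecture, which originates in [11], asserts that adding a generic potential to a Tonelli Lagrangian makes the action-minimizing set a periodic orbit or an equilibrium. Figalli and Rifford [7] proved density of such potentials in the $C^1$ topology. They obtained $C^2$ results under regularity assumptions on a critical subsolution. The $C^2$ statement on surfaces is due to Contreras [4], building on Contreras, Figalli, and Rifford [5]. We know of no unconditional $C^2$ result of this type in higher dimensions. Our theorem has no restriction on dimension, needs no convexity in $u$, and covers underactuated systems. Because time is discrete and $V$ may depend on $u$, it is a counterpart of Mañé's conjecture rather than a proof of it.

In ergodic optimization the dynamics are fixed and there is no control. Generic periodicity is known there for Lipschitz or Hölder costs over expanding or hyperbolic maps [3, 8]. We borrow two ideas from that literature. The first is to make a nearly optimal orbit optimal by penalizing the distance to it [3, 20]. The second is that approximation by periodic orbits at a superpolynomial rate [2] yields an orbit whose loss is small relative to its separation [8]. In those papers the rate comes from hyperbolicity of the given map. Here no hyperbolicity is given, and the first perturbation is the new device that replaces it.

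Other related results include the generic turnpike theorems of Zaslavski [22], in which the turnpike of a nonconvex problem need not be periodic. Hyperbolicity of minimizers is also known under random forcing [9], which gives up time invariance.

Section 2 states the assumptions and introduces a penalized periodic problem. Section 3.1 contains technical results, Section 3.2 proves that costs with an optimal periodic orbit are dense, and Section 3.3 proves the main theorem. Section 4 derives the consequences for turnpikes and for SQP by standard arguments. Section 5 records the limits of the results, and the Appendix gives the example.

### 1.1. Optimality Conditions and Notation.

The state space $X$ is a product of $n$ factors, each equal to $\mathbb R$ or $\mathbb R/\mathbb Z$, with the Euclidean distance. Inputs lie in $\mathbb R^m$. The data are defined on an open set $\Omega\subset X\times\mathbb R^m$, and $F$ takes values in $X$. A *stage* is a point $z=(x,u)$ of

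$$Z \stackrel{\rm def}{=} \{z\in\Omega \mid d(z)\le0\}.$$

A *path* of length $|w|=N$ is a sequence $w=(z_0,\dots,z_{N-1})$ of stages with $x_{t+1}=F(z_t)$. Its end states are $x_0$ and $x_N=F(z_{N-1})$. A *cycle* is a path of positive length with $x_N=x_0$, and we extend it periodically in $t$. A *piece* of a path or cycle is a sequence of consecutive stages. For any function $g$ of the stage, we write $g(w)=\sum_{t=0}^{N-1}g(z_t)$.

A path is *minimal* for $g$ if it minimizes $g$ among paths with the same length and end states. A cycle is *minimal* if it minimizes $g$ among all cycles of the same length; we call this minimization the *cyclic problem*. Every piece of a minimal path is minimal. So is every piece of length at most $|w|$ of a minimal cycle $w$.

For stage cost $g$, the Lagrangian of either (1.1) or the cyclic problem is

$$\mathcal L=\sum_{t=0}^{N-1} \left[g(z_t)+\mu_t^T\big(F(z_t)-x_{t+1}\big)+\lambda_t^Td(z_t)\right].$$

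We denote its Hessian with respect to the free variables by $H$. The Jacobian of the dynamic constraints and the active inequality constraints is $J$, and their multiplier vector is $\Lambda$. The matrix $H$ is block diagonal, and $J$ is block bidiagonal.

LICQ means that $J$ has full row rank. At a local solution satisfying LICQ, the Karush-Kuhn-Tucker (KKT) conditions hold with unique multipliers, and $v^THv\ge0$ whenever $Jv=0$ [15, Chapter 12]. Strict complementarity means that the multipliers of the active inequalities are positive.

Finally, $\mathcal V$ is the Banach space of $C^2$ functions $V$ on $X\times\mathbb R^m$ for which

$$\|V\|_{C^2}\stackrel{\rm def}{=}\sup\big(|V|+\|\nabla V\|+\|\nabla^2V\|\big)<\infty .$$

## 2. The Periodic Problem.

The following two assumptions are in force everywhere except in the Appendix.

**ASSUMPTION 1.** *The functions $\ell$, $F$, and $d$ are twice continuously differentiable on $\Omega$. Every level set $\{z\in Z\mid \ell(z)\le b\}$ is compact. There is at least one cycle.*

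**ASSUMPTION 2.** *There is an integer $\nu\ge1$ such that LICQ holds for (1.1), with $N=\nu$, at every path of length $\nu$.*

Without inequality constraints, Assumption 2 says that the linearization along each path is controllable in $\nu$ steps. It allows bounds on some inputs when the other inputs provide controllability. It also allows constraints softened by free slack inputs, and constraints imposed by a barrier in $\ell$, since $\Omega$ is an arbitrary open set. It excludes active constraints on the state alone, and saturation of all inputs for $\nu$ consecutive steps.

Every cost $g=\ell+V$ with $V\in\mathcal V$ again satisfies Assumption 1. We define its *optimal average* and the *excess* of a path $w$ by

$$\alpha_g\stackrel{\rm def}{=}\inf_{w\text{ a cycle}}\frac{g(w)}{|w|},\qquad A_g(w)\stackrel{\rm def}{=}g(w)-\alpha_g|w|. \tag{2.1}$$

The number $\alpha_g$ is finite, and $|\alpha_g-\alpha_{g'}|\le\sup|g-g'|$. Every cycle has nonnegative excess, and we call it *optimal* if its excess is zero. An optimal cycle stays optimal when traversed several times, so all its pieces are minimal.

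The property that we prove to be generic is the following.

**DEFINITION 2.1.** *The cost $g$ is* regular *if it has an optimal cycle $R$ with distinct states, and there is $c>0$ such that the following hold.*

*(a) (Strict dissipativity.) There is a bounded function $S:X\to\mathbb R$ with*

$$g(z)-\alpha_g+S(x)-S(F(z))\ \ge\ c\min\{1,\operatorname{dist}(z,R)^2\}\quad\text{for all } z=(x,u)\in Z. \tag{2.2}$$

*(b) (Uniform nondegeneracy.) There are periodic multipliers with which every piece of $R$ of length $N\ge\nu$ satisfies the KKT conditions of (1.1) for the cost $g$, with strict complementarity. Moreover, for all these pieces,*

$$\|J^T\Lambda\|\ge c\|\Lambda\|\ \text{ for all }\Lambda,\qquad v^THv\ge c\|v\|^2\ \text{ whenever }Jv=0. \tag{2.3}$$

Summing (2.2) around a cycle shows that $R$ is the only optimal cycle, up to shifts and repetition. A cycle of length one is a steady state.

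### 2.1. The Penalized Problem is Well Defined.

Let $\mathcal C=\{\ell+V \mid \|V\|_{C^2}\le1\}$. Until the end of Section 3.2, the letter $C$ denotes constants that are independent of $g\in\mathcal C$ and of the paths considered.

Our basic tool is a feasibility perturbation that preserves the values of the nearly active constraints, in the spirit of condition (4.2) of [19].

**LEMMA 2.2.** *Let $K\subset Z$ be compact. There are $\rho\in(0,1/2]$ and $C$ with the following property. For every path $w$ of length $\nu$ in $K$, there are paths $w(\xi,\xi')$ of length $\nu$ from $x_0+\xi$ to $x_\nu+\xi'$, defined for $\|\xi\|,\|\xi'\|\le\rho$, with $w(0,0)=w$. For each $g\in\mathcal C$, the function $g(w(\xi,\xi'))$ is $C^2$, with first and second derivatives bounded by $C$.*

*Proof.* Fix one such path $\bar w$. Let $G(y;x_0,x_\nu)$ consist of the dynamic constraints and the inequalities active at $\bar w$, where $y$ denotes the free variables. Let $\bar J$ be its Jacobian in $y$ at $\bar w$. For paths $w$ near $\bar w$, consider the equation

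$$G(y+\bar J^Tq;\,x_0+\xi,\,x_\nu+\xi')=G(y;x_0,x_\nu).$$

Since $\bar J\bar J^T$ is nonsingular, the implicit function theorem gives a $C^2$ solution $q$ that vanishes at $\xi=\xi'=0$. The inequalities in $G$ keep their values and the others remain negative, so we obtain paths. After shrinking the neighborhoods, these paths lie in a compact subset of $Z$ and have bounded first and second derivatives in $(\xi,\xi')$. Finitely many such neighborhoods cover the compact set of paths of length $\nu$ in $K$. □

We use the lemma through two operations.

*Moving a state.* The *window* $I_t$ of a path, or of a cycle of length at least $2\nu$, is its piece $(z_{t-\nu},\dots,z_{t+\nu-1})$. Suppose that the window lies in $K$. Applying Lemma 2.2 to its two halves moves $x_t$ to $x_t+\xi$, for any $\|\xi\|\le\rho$. The states $x_{t\pm\nu}$ and all stages outside the window are unchanged. The new path $w[\xi]$ satisfies $|g(w[\xi])-g(w)|\le C\|\xi\|$. If the window is minimal for $g$, then $\xi=0$ minimizes $g(w[\xi])$, and hence

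$$g(w[\xi])-g(w)\le C\|\xi\|^2. \tag{2.4}$$

Moves in disjoint windows can be made together, and their costs add.

*Splitting a cycle.* Suppose that $\nu\le t-s\le|w|-\nu$ and $\|x_s-x_t\|\le\rho$. Moving $x_t$ to $x_s$ leaves $x_s$ unchanged. It therefore divides $w$ into two cycles $w'$ and $w''$, of lengths $t-s$ and $|w|-(t-s)$. If $w$ is minimal for $g$, then

$$A_g(w')+A_g(w'')\le A_g(w)+C\|x_s-x_t\|^2 . \tag{2.5}$$

Without minimality, the same bound holds with the first power of $\|x_s-x_t\|$. The estimate (2.5) plays the role of Mather's crossing lemma [12].

**LEMMA 2.3.** *There is $B\ge1$ such that, for every $g\in\mathcal C$,*

*(a) every path $w$ has $A_g(w)\ge-B$;*

*(b) there are cycles of arbitrarily small excess.*

*Proof.* (a) The functions $g-\alpha_g$ and $\ell-\alpha_\ell$ differ by at most 2. Hence the excess of a stage is uniformly bounded below, and all paths of length $\nu$ with nonpositive excess lie in one compact set $K$. Take $\rho$ from Lemma 2.2, and cover the states occurring in $K$ by $k$ sets of diameter at most $\rho$.

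Divide $w$ into blocks of length $\nu$ and a shorter remainder. Call a block *low* if its excess is nonpositive. Let the first low block start at time $s$, and choose a covering set that contains $x_s$. Let $t$ be the last time at which a low block starts in that set.

If $t>s$, we move the initial state of the first low block to $x_t$. This turns the stages $s,\dots,t-1$ into a cycle, so their original excess is at least $-C$. The block starting at $t$ also has excess at least $-C$. Now repeat the argument from time $t+\nu$. No covering set is used twice, so there are at most $k$ rounds. All the other blocks have positive excess, and therefore $A_g(w)\ge-(2k+1)C$.

(b) The pieces of length $N$ of a cycle $w$ have average excess $NA_g(w)/|w|$. By (2.1), the least excess of a path of length $N$ is thus at most zero. It is attained, by compactness of the level sets. Applying (a) to the initial and final pieces of a minimizing path shows that its partial excesses lie in $[-B,B]$ and that its stages lie in

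$$Z_0\stackrel{\rm def}{=}\{z\in Z\mid \ell(z)\le\alpha_\ell+2B+2\}.$$

Let $\sigma>0$ be small. If $N$ is large, there are two multiples $s<t$ of $\nu$ at which both the states and the partial excesses differ by at most $\sigma$. Closing the piece between them by Lemma 2.2 gives a cycle of excess at most $C\sigma$. □

By part (a), no infinite trajectory has long-run average cost below $\alpha_g$. Part (a) also shows that every cycle with $A_g\le1$ lies in the compact set $Z_0$. From now on, $\rho$ and the constants in (2.4) and (2.5) refer to $K=Z_0$.

For $\eta>0$, we define the penalized value

$$\phi_g(\eta)\stackrel{\rm def}{=}\inf_{w\text{ a cycle}}\ \big[A_g(w)+\eta|w|\big]. \tag{2.6}$$

We have $\phi_g(\eta)\ge\eta$, and Lemma 2.3(b) gives $\phi_g(\eta)\to0$ as $\eta\to0$. When $\phi_g(\eta)<1$, only cycles in $Z_0$ of length at most $1/\eta$ matter, so the infimum is attained. We call a minimizer an *$\eta$-cycle* for $g$. It is a minimal cycle in $Z_0$.

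## 3. Generic Periodicity.

This section proves two results. The first is that an arbitrarily small perturbation creates an optimal cycle. The second is that regular costs contain an open dense set.

### 3.1. Technical Results.

Let $R=(r_0,\dots,r_{p-1})$ be a cycle in $Z_0$, with states $\bar x_i$. For $0<\gamma\le\rho$, we call $R$ *$\gamma$-separated* if $\|\bar x_i-\bar x_j\|\ge\gamma$ whenever $i\not\equiv j \pmod p$.

Fix a smooth nondecreasing function $\psi$ with $\psi(s)=s$ for $s\le1/16$ and $\psi(s)=1/8$ for $s\ge1/8$. Writing $\delta(z)=\operatorname{dist}(z,R)$, we define the *well* around $R$ by

$$W(z)\stackrel{\rm def}{=}\gamma^2\,\psi\big(\delta(z)^2/\gamma^2\big).$$

It is constant outside disjoint balls about the $r_i$, so it is smooth. Its $C^2$ norm is bounded independently of $R$ and $\gamma$, and

$$\min\{\delta,\gamma/4\}^2\le W\le\gamma^2,\qquad W=\delta^2\ \text{ where }\delta\le\gamma/4. \tag{3.1}$$

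Let $L\ge1$ be a Lipschitz constant of $F$ on $Z_0$, and set $\beta=1/(4L)$. For a path in $Z_0$, write $\delta_t=\delta(z_t)$. We call the time $t$ *near* if $\delta_t\le\beta\gamma$, and *far* otherwise. At a far time, $W(z_t)\ge\beta^2\gamma^2$.

Suppose that $t$ and $t+1$ are near, with nearest stages $r_i$ and $r_j$. Then

$$\|\bar x_{i+1}-\bar x_j\|\le\|F(r_i)-F(z_t)\|+\|x_{t+1}-\bar x_j\|\le(L+1)\beta\gamma<\gamma,$$

so $j\equiv i+1$. Thus a path follows $R$ in order during any run of near times.

The first lemma is an exponential turnpike estimate of a familiar type; compare [6]. We need its rate to be independent of $R$ and $\gamma$.

**LEMMA 3.1.** *For each $\epsilon>0$ there is $\theta\in(0,1)$ with the following property. Let $R$ be a $\gamma$-separated cycle in $Z_0$, and let $g$ and $g'=g+\epsilon W$ belong to $\mathcal C$. Suppose that the pieces of $R$ of length at most $2h$ are minimal for $g$. Let $(z_{-h-\nu},\dots,z_{h+\nu-1})$ be a path in $Z_0$ that is minimal for $g'$ and whose times $-h,\dots,h$ are near. Then*

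$$\delta_0^2\le\theta^{\lfloor h/(\nu+1)\rfloor}\sum_{|t|\le h}\delta_t^2 .$$

*Proof.* Put $\Sigma_j=\sum_{|t|\le j}\delta_t^2$, and let $\nu+1\le j\le h$. Move $x_{-j}$ and $x_j$ to the corresponding states of $R$. By (2.4), this raises $g'$ by at most $C(\delta_{-j}^2+\delta_j^2)$. The stages with $|t|\le j-\nu-1$ are unchanged.

Next, replace the stages $-j,\dots,j-1$ by the piece of $R$ that has the same length and end states. The cost $g$ does not increase, while $W$ decreases by at least $\Sigma_{j-\nu-1}$. Minimality of the original path gives

$$\epsilon\,\Sigma_{j-\nu-1}\le C(\delta_{-j}^2+\delta_j^2)\le C(\Sigma_j-\Sigma_{j-\nu-1}).$$

Hence $\Sigma_{j-\nu-1}\le\theta\Sigma_j$ with $\theta=C/(C+\epsilon)$. The claim follows by iteration. □

The next lemma says when a well makes its own cycle optimal.

**LEMMA 3.2.** *For each $\epsilon\in(0,1]$ there is $p_0$ with the following property. Let $R$ be a $\gamma$-separated cycle in $Z_0$ of length $p\ge p_0$ that is minimal for $g$. Let $g$ and $g'=g+\epsilon W$ belong to $\mathcal C$. If*

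$$A_g(R)\le\tfrac14\epsilon\beta^2\gamma^2, \tag{3.2}$$

*then $R$ is optimal for $g'$.*

*Proof.* Put $a=A_g(R)$. The average of $g'$ on $R$ is $\alpha_g+a/p$. Suppose that this exceeds $\alpha_{g'}$, and take an $\eta$-cycle $P$ for $g'$ whose excess is less than the difference. With $N=|P|$, we have

$$A_g(P)+\epsilon W(P)<aN/p. \tag{3.3}$$

If $N<p$, then $P$ has a far time, because a cycle with only near times has length divisible by $p$. In that case $\epsilon W(P)\ge a$ by (3.2), contradicting (3.3). Hence $N\ge p$.

Let $b=\lfloor p/4\rfloor$. Divide $P$ into $\lfloor N/b\rfloor\ge4$ blocks of length $b$, adding the remainder to the last block. Call a block *clean* if all its times are near. Each clean block contains $\lfloor b/(2\nu)\rfloor$ disjoint windows. Choose the one, $I_t$, on which $W$ is least, and move $x_t$ to the corresponding state of $R$.

By (2.4) for $g'$, and because $W\ge0$, each move raises $g=g'-\epsilon W$ by at most

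$$C\delta_t^2+\epsilon W(I_t)\le(C+1)W(I_t).$$

We choose $p_0$ so that $(C+1)/\lfloor b/(2\nu)\rfloor\le\epsilon/2$ for $p\ge p_0$. All the moves together then raise $g$ by at most $\epsilon W(P)/2$.

In two cyclically adjacent clean blocks, the chosen times are fewer than $3b\le p$ steps apart. Replace the piece between them by the corresponding piece of $R$, which is minimal for $g$. Doing this for all such pairs gives a cycle $P'$ of length $N$ with

$$A_g(P')\le A_g(P)+\tfrac12\epsilon W(P). \tag{3.4}$$

Let $k$ be the number of blocks that are not clean. We claim that

$$A_g(P')\ge a(N/p-2k). \tag{3.5}$$

If $k=0$, then $P'$ consists of $N/p$ turns of $R$, and (3.5) holds. Otherwise there are at most $k$ maximal runs of clean blocks. In each run, $P'$ follows $R$ exactly from the first chosen time to the last. The remaining stages lie in at most $3k$ blocks, so there are at most $(3k+1)b\le kp$ of them. Delete as many complete turns of $R$ as possible from each run. What remains is a cycle of length at most $2kp$, and its excess is nonnegative. Each deleted turn has excess $a$, which proves (3.5).

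Finally, $P$ has at least $k$ far times, so (3.2) gives $\tfrac12\epsilon W(P)\ge2ka$. Together with (3.4) and (3.5), this contradicts (3.3). □

The last two lemmas show that, when $\ell$ has no optimal cycle, the $\eta$-cycles of nearby costs are long and separated.

**LEMMA 3.3.** *Suppose that $\ell$ has no optimal cycle. For each positive integer $M$ there is $\tau\in(0,1)$ with the following property. If $g\in\mathcal C$ satisfies $\sup|g-\ell|\le\tau$, and $w$ is a cycle with $A_g(w)\le\tau$, then*

$$\|x_s-x_t\|\ge\tau\quad\text{whenever }0<t-s\le M.$$

*In particular, $|w|>M$.*

*Proof.* Otherwise there are costs $g_k\to\ell$ uniformly, cycles $w^k$ in $Z_0$ with $A_{g_k}(w^k)\to0$, and a fixed $j\in\{1,\dots,M\}$ with $\|x_j^k-x_0^k\|\to0$. If a subsequence had bounded length, it would have an optimal cycle for $\ell$ as a limit point. Hence $|w^k|\to\infty$.

Along a subsequence, the first $j$ stages of $w^k$ converge to a cycle $Q$. Delete these stages, and close the remaining path by moving its initial state from $x_j^k$ to $x_0^k$. The resulting cycle has excess $A_{g_k}(w^k)-A_\ell(Q)+o(1)$, which must be nonnegative. Thus $A_\ell(Q)=0$, a contradiction. □

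**LEMMA 3.4.** *Suppose that $\ell$ has no optimal cycle. There are $\tau_0\in(0,1)$ and $c_0\in(0,\rho]$ such that, if $g\in\mathcal C$, $\sup|g-\ell|\le\tau_0$, and $\phi_g(\eta)\le\tau_0$, then every $\eta$-cycle for $g$ is $c_0\sqrt{\phi_g(\eta)}$-separated.*

*Proof.* Take $\tau_0$ from Lemma 3.3 with $M=2\nu$, and write $\phi=\phi_g(\eta)$. Consider the states at two distinct times of an $\eta$-cycle, and let $\sigma$ be their distance. If $\sigma<\min\{\tau_0,\rho\}$, the times are more than $2\nu$ apart in both directions around the cycle, so we can split it there.

Each of the two new cycles has value at least $\phi$ in (2.6). By (2.5), their values sum to at most $\phi+C\sigma^2$. Hence $\sigma^2\ge\phi/C$. Since $\phi<1$, we may take $c_0=\min\{\tau_0,\rho,C^{-1/2}\}$. □

### 3.2. Result I: Costs with an Optimal Cycle are Dense.

Lemma 3.4 provides cycles with $A_g(R)\le\gamma^2/c_0^2$. This falls short of (3.2) by a factor of order $1/\epsilon$, which we recover by a preliminary perturbation.

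**THEOREM 3.5.** *Suppose that Assumptions 1 and 2 hold. Then there are $C^\infty$ functions $V\in\mathcal V$, of arbitrarily small $C^2$ norm, such that $\ell+V$ has an optimal cycle.*

*Proof.* We may assume that $\ell$ has no optimal cycle. Fix $\epsilon\in(0,1]$ so small that, for every well $W$, the number $2\epsilon\|W\|_{C^2}$ is below both 1 and the desired tolerance.

For small $\eta$, let $R$ be an $\eta$-cycle for $\ell$, and put

$$p=|R|,\qquad\phi=\phi_\ell(\eta),\qquad\gamma=c_0\sqrt\phi .$$

By Lemma 3.4, $R$ is $\gamma$-separated. Let $W$ be its well, and set $g=\ell+\epsilon W$. As $\eta\to0$, we have $\phi\to0$ and $\sup|g-\ell|\to0$, and Lemma 3.3 gives $p\to\infty$. All the statements below hold for sufficiently small $\eta$, with $\epsilon$ fixed.

*Step 1: There is a cycle $Q$ with*

$$|Q|\le3p,\qquad A_g(Q)\le\zeta\stackrel{\rm def}{=}\exp(-p^{1/3}). \tag{3.6}$$

By Section 2.1, there is a cycle $P$ in $Z_0$ that is minimal for $g$ and has $A_g(P)\le\min\{\phi,\zeta/2\}$. If its length $N$ is at most $3p$, we take $Q=P$. Suppose that $N>3p$.

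Since $W$ vanishes on $R$, we have $\alpha_g\le\alpha_\ell+\phi/p$. Therefore

$$\epsilon W(P)=A_g(P)-A_\ell(P)+(\alpha_g-\alpha_\ell)N\le2N\phi/p.$$

Each far time contributes at least $\beta^2c_0^2\phi$ to $W(P)$. The fraction of far times in $P$ is thus at most $2/(\epsilon\beta^2c_0^2p)$.

Put $h=\lfloor\sqrt p\rfloor$, and call a time *deep* if all times within $h$ of it are near. At least half of the times are deep. Since $2h\le p$ and $2h+2\nu\le N$, Lemma 3.1 applies to the costs $\ell$ and $g$. At each deep time it gives

$$\delta_t^2\le\Delta\stackrel{\rm def}{=}(2h+1)\,\theta^{\lfloor h/(\nu+1)\rfloor}.$$

By averaging, some $2p+2$ consecutive times include $p+1$ deep ones. Two of these, $s<t$, have the same nearest stage of $R$, so $\|x_s-x_t\|^2\le4\Delta$. We have $t-s>h$, since otherwise $P$ would follow $R$ in order from $s$ to $t$ and could not complete a turn. Also $t-s\le2p+1\le N-\nu$.

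We may therefore split $P$ at $s$ and $t$. Let $Q$ be the part of length $t-s$. The other part has nonnegative excess, so (2.5) yields $A_g(Q)\le\zeta/2+4C\Delta\le\zeta$. This proves (3.6).

*Step 2: There is a cycle whose excess is small relative to its squared separation.*

Put $\vartheta=\epsilon\beta^2c_0^2/4$ and $\eta_j=2^j\zeta$. By (3.6),

$$\phi_g(\eta_j)\le4p\,\eta_j,\qquad j=0,1,2,\dots. \tag{3.7}$$

Let $k$ be the least integer with $4p(1-\vartheta/2)^k<1$. Then $2^k$ is bounded by a fixed power of $p$, so $4p\eta_k\to0$ as $\eta\to0$. In particular, there are $\eta_j$-cycles $w^j$ for $g$, for all $j\le k$.

Suppose that $A_g(w^j)>\vartheta\phi_g(\eta_j)$ for every $j<k$. Using $w^j$ as a candidate in (2.6) with $\eta_{j+1}=2\eta_j$, we obtain

$$\phi_g(\eta_{j+1})\le2\phi_g(\eta_j)-A_g(w^j)\le(2-\vartheta)\phi_g(\eta_j).$$

It follows that $\phi_g(\eta_k)\le4p(1-\vartheta/2)^k\eta_k<\eta_k$, which is impossible. Hence some $R'=w^j$ satisfies

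$$A_g(R')\le\vartheta\phi_g(\eta_j)=\tfrac14\epsilon\beta^2(\gamma')^2,\qquad\text{where }\gamma'=c_0\sqrt{\phi_g(\eta_j)}.$$

*Step 3: The second perturbation.*

By (3.7), $\phi_g(\eta_j)\to0$ as $\eta\to0$. Lemma 3.4 therefore shows that $R'$ is $\gamma'$-separated, and Lemma 3.3 shows that $|R'|\ge p_0$. Let $W'$ be the well around $R'$. By Lemma 3.2, $R'$ is optimal for $g+\epsilon W'$. The function $V=\epsilon(W+W')$ has the required properties. □

### 3.3. Result II: Regular Costs are Generic.

A further perturbation makes the optimal cycle nondegenerate, and it then remains globally optimal, after a small displacement, for all nearby costs.

**THEOREM 3.6.** *Suppose that Assumptions 1 and 2 hold. Then there is an open dense set $\mathcal G\subset\mathcal V$ such that $\ell+V$ is regular for every $V\in\mathcal G$.*

*Proof.* Theorem 3.5 applies to every cost in $\ell+\mathcal V$. It is therefore enough to start from such a cost $g_0$ with an optimal cycle $R$, and to find an open set of regular costs arbitrarily close to $g_0$.

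Cutting an optimal cycle at a repeated state gives two optimal cycles. We may thus assume that the $p$ states of $R$ are distinct. Let $W$ be a well around $R$. Choose smooth functions $\chi_i\ge0$ with disjoint compact supports in $\Omega$, such that $\chi_i=1$ near $r_i$. For small $\epsilon>0$, put

$$D=-\sum_i\chi_i\sum_{j:\,d_j(r_i)=0}d_j,\qquad \hat g=g_0+\epsilon D,\qquad g_1=\hat g+\epsilon W.$$

Both $D$ and $W$ are nonnegative on $Z$ and zero on $R$. Hence $R$ is optimal for $\hat g$ and for $g_1$, and

$$A_{g_1}(w)=A_{\hat g}(w)+\epsilon W(w)\quad\text{for every path }w. \tag{3.8}$$

We show that all costs near $g_1$ are regular. We use Section 2.1 with $g_1$ in place of $\ell$, noting that $\hat g\in\mathcal C$. Constants may now depend on $R$ and $\epsilon$, but not on the horizon.

*Step 1: Uniform conditions at $R$.* Consider (1.1) at any piece of $R$ of length at least $\nu$, and the cyclic problem at any number of turns of $R$. Apply Assumption 2 to the finitely many pieces of $R$ of length $\nu$. It bounds the components of a vector $\Lambda$ on any $\nu$ consecutive stages by a constant times the components of $J^T\Lambda$ on those stages. In the cyclic case, both vectors are extended periodically. Squaring and summing these bounds gives

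$$\|\Lambda\|\le C\|J^T\Lambda\|. \tag{3.9}$$

In particular, $R$ has KKT multipliers for $g_0$ in the cyclic problem of length $p$. Adding $\epsilon$ to each active inequality multiplier gives strictly complementary multipliers for both $\hat g$ and $g_1$. Their periodic extension serves for all the problems just listed.

Let $H$ be the corresponding Hessian for $g_1$. The pieces and turns of $R$ solve these problems for $\hat g$, and $\nabla^2W=2I$ on $R$. The second-order necessary condition therefore gives $v^THv\ge2\epsilon\|v\|^2$ when $Jv=0$. For general $v$, the component orthogonal to the null space of $J$ has norm at most $C\|Jv\|$, by (3.9). Since $H$ is uniformly bounded, we conclude that

$$v^THv\ge\epsilon\|v\|^2-C\|Jv\|^2\quad\text{for all }v. \tag{3.10}$$

*Step 2: Continuation of the cycle.* Write the KKT conditions for the cyclic problem of length $p$ as equations, treating the active constraints as equalities. Their Jacobian is nonsingular by (3.9) and (3.10). By the implicit function theorem, for all $g$ in an open neighborhood $\mathcal U\subset\mathcal C$ of $g_1$ they have a locally unique solution $(R_g,\Lambda_g)$, which is continuous in $g$.

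After shrinking $\mathcal U$, the cycle $R_g$ has distinct states, the same active constraints as $R$, and active inequality multipliers at least $\epsilon/2$. The blocks of its matrices $H_g$ and $J_g$ are uniformly close to those of $H$ and $J$. By the band structure, the matrices are close in norm, uniformly in the horizon. Thus (3.9) and (3.10) imply part (b) of Definition 2.1 for $R_g$.

*Step 3: Comparison with nearby cycles.* Let $w$ be a cycle whose stages are all within a small distance $\sigma_0$ of $R$. It follows $R$ in order, so its length is $kp$ for some $k$. Let $v$ be its difference from $k$ turns of $R_g$, and let $q\ge0$ contain its slacks in the constraints active on $R$. Let $\lambda$ contain the multipliers of these constraints at $R_g$. Taylor expansion of the Lagrangian and the constraints, stage by stage, gives

$$g(w)-k\,g(R_g)=\lambda^Tq+\tfrac12v^THv+o(1)\|v\|^2,\qquad\|Jv\|\le\|q\|+o(1)\|v\|.$$

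Here $o(1)$ tends to zero as $\sigma_0$ and $\mathcal U$ shrink, uniformly in $k$. Also $\|q\|_\infty=o(1)$. By (3.10), for suitable $\sigma_0$ and $\mathcal U$,

$$g(w)-k\,g(R_g)\ge\big(\tfrac12\epsilon-C\|q\|_\infty\big)\|q\|_1+\tfrac14\epsilon\|v\|^2\ge0 .$$

In particular, $A_g(w)\ge A_g(R_g)$.

*Step 4: Exclusion of distant cycles.* We claim that, after shrinking $\mathcal U$, every cycle with sufficiently small excess for some $g\in\mathcal U$ stays within $\sigma_0$ of $R$. If not, there are costs $g^k\to g_1$ and cycles $w^k$ in $Z_0$ with

$$A_{g^k}(w^k)\to0,\qquad\operatorname{dist}(z_0^k,R)\ge\sigma_0.$$

If a subsequence had bounded length, a limit cycle would be optimal for $g_1$ and would leave $R$, contrary to (3.8). Hence $|w^k|\to\infty$. A subsequence converges stage by stage to a path $(z_t)_{t\in\mathbb Z}$.

The complement of a fixed piece in $w^k$ has excess at least $-B$. Every finite piece of the limit therefore has $A_{g_1}\le B$. By (3.8) and Lemma 2.3(a), it follows that $\epsilon\sum_tW(z_t)\le2B$. The limit path thus approaches $R$, and follows it in order, in both directions of time.

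Given a small $\sigma>0$, we can now choose $s<0$ and $t>\nu$ with $\|x_s-x_t\|<\sigma$. For large $k$, split $w^k$ at these times. The part of length $t-s$ contains $z_0^k$ unchanged, and its excess for $g^k$ is at most $C\sigma+o(1)$. Its length is fixed, so its excess for $g_1$ satisfies the same bound. By (3.8), $\epsilon W(z_0)\le C\sigma$. Letting $\sigma\to0$ contradicts $\operatorname{dist}(z_0,R)\ge\sigma_0$, and the claim is proved.

The claim, Step 3, and Lemma 2.3(b) give $A_g(R_g)=0$ for every $g\in\mathcal U$.

*Step 5: Dissipativity.* Fix $g\in\mathcal U$, and let $W_g$ be a well around $R_g$. For small $c'>0$, the cost $\tilde g=g-c'W_g$ lies in $\mathcal U$. The function $W_g$ and its gradient vanish on $R_g$, so local uniqueness gives $R_{\tilde g}=R_g$. Hence $\alpha_{\tilde g}=\alpha_g$.

Following Willems [18], let $S(x)$ be the supremum of $-A_{\tilde g}(w)$ over all paths starting at $x$, including the empty path. Lemma 2.3(a) gives $0\le S\le B$. Placing a stage $z=(x,u)$ before a path that starts at $F(z)$ shows that

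$$g(z)-\alpha_g+S(x)-S(F(z))\ge c'W_g(z).$$

By (3.1), this implies (2.2). □

## 4. Local Convergence.

In this section $g$ is a regular cost, with optimal cycle $R$ and states $\bar x_t$. We use the earlier results with $g$ in place of $\ell$. By Theorem 3.6, the conclusions hold for generic stage costs.

The first result shows that long optimal trajectories stay exponentially close to $R$, except near a bounded number of times. Exceptional times in the interior of the horizon allow for changes of phase along the cycle.

**THEOREM 4.1.** *Suppose that Assumptions 1 and 2 hold and that $g$ is regular. For each $b>0$ there are $C$ and $\theta\in(0,1)$ with the following property. For every minimal path $w$ with $A_g(w)\le b$, whatever its length, there is a set $\mathcal T$ of at most $C$ times such that*

$$\operatorname{dist}(z_t,R)\le C\,\theta^{\operatorname{dist}(t,\mathcal T)}\quad\text{for all }t.$$

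*Proof.* By Lemma 2.3(a), each stage of $w$ has excess at most $b+2B$. Enlarge the compact set $Z_0$ to contain all such stages; this changes only the constants in Lemma 3.1. Let $W$ be a well around $R$. Since $W\le16\min\{1,\delta^2\}$, the inequality (2.2) shows that $R$ is optimal for $g-\epsilon W$ when $\epsilon$ is small. All pieces of $R$ are then minimal for that cost.

Summing (2.2) along $w$ gives $\sum_t\min\{1,\delta_t^2\}\le C$, so the number of far times is bounded. Let $\mathcal T$ consist of the far times and the first and last times. If $\operatorname{dist}(t,\mathcal T)>\nu$, apply Lemma 3.1, centered at $t$, with $h=\operatorname{dist}(t,\mathcal T)-\nu$. At the other times, $\delta_t$ is bounded by compactness. The result follows after adjusting $C$ and $\theta$. □

The theorem applies, for example, to the problem with a free terminal state, from any fixed initial state that can be steered to $R$. Steering to $R$ and following it gives a bound $b$ that is valid for every $N$.

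We turn to (1.1) with cost $g$, initial state $x_0$ near $\bar x_0$, and terminal state $x_N=\bar x_N$. This is the problem solved by MPC with a periodic terminal constraint. Let $y$ denote the free variables. Let $G(y)$ consist of the dynamic constraints and those inequalities that are active on $R$, and let $(\bar y,\bar\Lambda)$ be the variables and multipliers given by $R$. Put

$$\Phi(y,\Lambda)=\big(\nabla_y\mathcal L(y,\Lambda),\,G(y)\big).$$

The following iteration is a local form of FP-SQP, with a fixed working set and no trust region.

**ALGORITHM 4.1.**

> Set $(y^0,\Lambda^0)=(\bar y,\bar\Lambda)$;
> **for** $k=0,1,2,\dots$
> &emsp;Compute the SQP step $(\Delta y,\Delta\Lambda)=-\Phi'(y^k,\Lambda^k)^{-1}\Phi(y^k,\Lambda^k)$;
> &emsp;Let $y^{k+1}$ be a point of $\{y\mid G(y)=0\}$ nearest to $y^k+\Delta y$;
> &emsp;Set $\Lambda^{k+1}=\Lambda^k+\Delta\Lambda$;
> **end (for).**

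**THEOREM 4.2.** *Suppose that Assumptions 1 and 2 hold and that $g$ is regular. There are $\sigma>0$ and a nondecreasing function $\omega$, with $\omega(e)\to0$ as $e\to0$, such that the following hold for all $N\ge\nu$, all $\|x_0-\bar x_0\|\le\sigma$, and $x_N=\bar x_N$.*

*(a) Problem (1.1) with cost $g$ has a unique global solution $y^*$. With its multipliers $\Lambda^*$, it satisfies strict complementarity and (2.3), with constants independent of $N$ and $x_0$.*

*(b) The iterates $y^1,y^2,\dots$ of Algorithm 4.1 are feasible. The errors $e_k=\|(y^k,\Lambda^k)-(y^*,\Lambda^*)\|$ satisfy $e_0\le1$ and*

$$e_{k+1}\le\omega(e_k)\,e_k\le e_k/2.$$

*If the second derivatives of $g$, $F$, and $d$ are locally Lipschitz, one can take $\omega(e)=Ce$.*

*Proof.* Applying Lemma 2.2 to the first $\nu$ stages of $R$ gives a feasible path. Its cost exceeds that of the first $N$ stages of $R$ by at most $C\sigma$. A global solution therefore exists, by compactness of the level sets.

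Take any global solution. Precede it by $r_{-\nu},\dots,r_{-1}$, adjusted to end at $x_0$, and follow it by enough stages of $R$ to form a cycle. This cycle has excess at most $C\sigma$, so (2.2) gives $\sum_t\min\{1,\delta_t^2\}\le C\sigma$. For small $\sigma$, the cycle follows $R$ in order, with its phase fixed by $x_0$. Hence $\|y^*-\bar y\|\le C\sqrt\sigma$.

The constraints that are inactive on $R$ remain inactive at $y^*$. The first bound in (2.3) persists, with a smaller constant, for the Jacobian of $G$. Thus multipliers $\Lambda^*$ exist, and

$$\|\Lambda^*-\bar\Lambda\|\le C\|\nabla_y\mathcal L(y^*,\bar\Lambda)\|\le C\sqrt\sigma .$$

For small $\sigma$, all inequality multipliers in $\Lambda^*$ are bounded away from zero. Every constraint in $G$ is then active, and $\Phi(y^*,\Lambda^*)=0$.

By (2.3), the matrix $\Phi'$ at $(\bar y,\bar\Lambda)$, with $x_0=\bar x_0$, has an inverse bounded independently of $N$. When its variables are ordered by stage, $\Phi'$ is banded, and its blocks are drawn from finitely many continuous functions. Near this point it therefore has a modulus of continuity $\omega_0$ in $(y,\Lambda,x_0)$ that is independent of $N$. For small $\sigma$, it follows that $\Phi$ is injective, with $(\Phi')^{-1}$ uniformly bounded, on a ball of fixed radius about $(\bar y,\bar\Lambda)$. This gives uniqueness. The same continuity preserves (2.3), which proves (a).

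In this ball, the Newton point has error at most $C\omega_0(e_k)e_k$. Since $G(y^*)=0$, the projection exists and moves $y^k+\Delta y$ by no more than its distance from $y^*$. It therefore at most doubles the error. Take $\omega=2C\omega_0$, and reduce $\sigma$ until $e_0\le1$, $\omega(e_0)\le1/2$, and the ball of radius $e_0$ about the solution lies in the fixed ball. The estimate in (b) follows by induction. The inequalities omitted from $G$ stay negative, so the iterates are feasible. With locally Lipschitz second derivatives, $\omega_0$ can be taken linear. □

In the Lipschitz case, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ iterations, for every horizon.

## 5. Conclusions.

Optimal periodic operation, strict dissipativity, and horizon-uniform second-order sufficiency are usually imposed as hypotheses. Under Assumptions 1 and 2, all three hold together for a $C^2$-open and dense set of time-invariant stage costs.

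The results have several limits. We obtain no bound on the period or on the constant in Definition 2.1 in terms of the size of the perturbation. Finding the optimal cycle remains a global optimization problem, and Theorem 4.2 takes the cycle as known. The perturbation depends on the input as well as the state, and its derivatives of order higher than two may be large. We do not treat continuous time.

## Appendix A. Persistent Aperiodicity under Input Saturation.

We show that Theorems 3.5 and 3.6 are false without Assumption 2, even when every state can be reached from every other in one step. Let $X=\mathbb R/\mathbb Z$ and $\kappa=(\sqrt5-1)/2$, and consider

$$F(x,u)=x+\kappa+u^2,\qquad0\le u\le1,\qquad\ell(x,u)=u.$$

Assumption 1 holds, while Assumption 2 fails along $u=0$.

**PROPOSITION A.1.** *For this system, $\ell+V$ has no optimal cycle when $\|V\|_{C^2}$ is sufficiently small.*

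*Proof.* Let $\|V\|_{C^2}\le\epsilon$, and let $v_k$ be the Fourier coefficients of $V(\cdot,0)$, so that $\sum_kk^4|v_k|^2\le C\epsilon^2$. Put $b_k=e^{2\pi ik\kappa}-1$.

The distance from $k\kappa$ to the integers is at least $c/|k|$ for $k\ne0$. The points $k\kappa$ with $0\le k\le K$ are therefore at least $c/K$ apart in $X$, which gives $\sum_{k=1}^K|b_k|^{-2}\le CK^2$. Summing over dyadic ranges shows that $\sum_{k\ne0}|k|^{-3}|b_k|^{-2}<\infty$. By the Cauchy-Schwarz inequality,

$$\sum_{k\ne0}|k|^{1/2}\,|v_k/b_k|\le C\epsilon .$$

Hence the real function $S(x)=\sum_{k\ne0}(v_k/b_k)e^{2\pi ikx}$ satisfies

$$S(x+\kappa)-S(x)=V(x,0)-v_0,\qquad|S(x)-S(x')|\le C\epsilon|x-x'|^{1/2}.$$

For $g=\ell+V$ and small $\epsilon$, we obtain

$$g(x,u)-v_0+S(x)-S(F(x,u))=u+V(x,u)-V(x,0)+S(x+\kappa)-S(x+\kappa+u^2)\ge u/2,$$

with equality at $u=0$.

Since $\kappa$ is irrational, every cycle has a stage with $u>0$, so its average cost exceeds $v_0$. There are also arbitrarily long cycles with $u=0$ at all stages but one, and their averages tend to $v_0$. Thus $\alpha_g=v_0$, and no cycle attains it. □
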